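# Democratic Representations from Worst-Case Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studer, Goldstein, Yin, and Baraniuk bounded the $\ell_\infty$-norm of optimal signal representations in any frame that obeys the uncertainty principle (UP) of Lyubarskii and Vershynin. Their proof combines Lagrange duality with a block decomposition of the dual solution. We give a short proof that uses only linear algebra. Among all ways of erasing a fixed number of columns, choose one that makes the least-squares representation of the signal largest in energy. That representation already satisfies the bound. The argument covers complex frames and approximate representations, weakens the hypothesis $A>\eta\sqrt B$ to $A>\eta^2$, and gives a smaller constant that does not involve the upper frame bound $B$.

## 1. Introduction

Let $\mathbf D\in\mathbb C^{M\times N}$ have full row rank, let $\mathbf y\in\mathbb C^M$ be a signal, and let $0\le\varepsilon\le\|\mathbf y\|_2$. This note concerns the size of the solutions $\dot{\mathbf x}$ of

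$$
(\mathrm P^{\varepsilon}_\infty)\qquad \underset{\tilde{\mathbf x}\in\mathbb C^N}{\text{minimize}}\ \|\tilde{\mathbf x}\|_\infty\quad\text{subject to}\quad\|\mathbf y-\mathbf D\tilde{\mathbf x}\|_2\le\varepsilon .
$$

For suitable matrices, every unit-norm signal can be represented by coefficients of size $O(1/\sqrt N)$. Such representations are known as *democratic* [1] or *Kashin* [2] representations. They are used in vector quantization [2], in peak-to-average power ratio (PAPR) reduction [1], and in distributed optimization [3].

### 1.1. Relevant Prior Art on Democracy Bounds

The existence of suitable matrices goes back to Kashin [4] and to Garnaev and Gluskin [5]. In 2010, Lyubarskii and Vershynin [2, Thm. 3.5] showed that the UP is a sufficient condition for Parseval frames. They truncate the frame coefficients, expand the residual, repeat, and sum the resulting series.

Studer et al. treated general frames and all $\varepsilon$, and gained a factor $\eta$ over the constant in [2]. Their main result [1, Thm. 6] applies to a frame with bounds $A,B$ and UP parameters $\eta,\delta$ (see Section 2). It states that

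$$
\|\dot{\mathbf x}\|_\infty\le\frac{\eta}{(A-\eta\sqrt B)\sqrt{\delta N}}\,\big(\|\mathbf y\|_2-\varepsilon\big)\qquad\text{if } A>\eta\sqrt B. \tag{1}
$$

The proof passes to the Lagrange dual of $(\mathrm P^\varepsilon_\infty)$ and splits the frame coefficients of a dual solution into sorted blocks of cardinality $\delta N$. It compares consecutive blocks as in [6], and then solves an inequality for the norm of the dual solution. It thus treats $\delta N$ as an integer; Section 4.2 shows that (1) can fail otherwise. The bound is used in this form in later work [3].

A related line of research studies the dual question of comparing the $\ell_1$- and $\ell_2$-norms on a subspace. The result closest to ours is a lemma of Guruswami, Lee, and Razborov [7, Lem. 2.11(a)], which separates the largest entries of a vector from the rest. We use the same elementary separation.

### 1.2. Contributions

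We prove a stronger form of (1) by writing down one feasible vector. It comes from minimizing a quadratic function jointly over a vector and a set of erased columns. Optimality of the vector makes the representation exact, and optimality of the set makes its entries small. No duality theorem, block decomposition, or iteration is needed.

Joint minimization over a subset and a vector is the device behind least trimmed squares regression [8, 9]. Frames that stay well conditioned under worst-case erasures were studied by Fickus and Mixon [10]. To our knowledge, these ideas have not been used before to construct democratic representations.

### 1.3. Notation

We write $\mathbf A^H$ for the conjugate transpose of a matrix and $\|\mathbf A\|_{2,2}$ for its spectral norm. For $\Omega\subseteq\{1,\dots,N\}$ with complement $\Omega^c$, the diagonal projection $\mathbf P_\Omega$ keeps the entries indexed by $\Omega$ and sets the others to zero.

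### 1.4. Organization of the Paper

Sections 2 and 3 collect the definitions. Section 4 states and discusses the bound, and Section 5 concludes. Appendix A contains the whole proof and depends only on the definitions.

## 2. Frames and the Uncertainty Principle

**Definition 1 (Frame).** A matrix $\mathbf D\in\mathbb C^{M\times N}$ is a *frame* with bounds $0<A\le B$ if

$$
A\|\mathbf w\|_2^2\le\|\mathbf D^H\mathbf w\|_2^2\le B\|\mathbf w\|_2^2\qquad\text{for all }\mathbf w\in\mathbb C^M .
$$

It is a *Parseval frame* if $A=B=1$.

**Definition 2 (Uncertainty principle [2]).** A frame obeys the *UP* with parameters $\eta>0$ and $\delta\in(0,1)$ if $\|\mathbf D\mathbf x\|_2\le\eta\|\mathbf x\|_2$ whenever $\mathbf x$ has at most $\delta N$ nonzero entries.

Equivalently, $\|\mathbf D\mathbf P_\Omega\|_{2,2}\le\eta$ for every set $\Omega$ of cardinality $k=\lfloor\delta N\rfloor$. We assume $k\ge1$ throughout, since the UP is vacuous otherwise.

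## 3. Democratic Representations

The following constant measures the size of the solutions of $(\mathrm P^\varepsilon_\infty)$ uniformly over all signals.

**Definition 3 (Upper democracy constant [1]).** For a frame $\mathbf D$, let $K_{\mathrm u}$ be the least number such that

$$
\|\dot{\mathbf x}\|_\infty\le\frac{K_{\mathrm u}}{\sqrt N}\big(\|\mathbf y\|_2-\varepsilon\big)
$$

for all $\mathbf y\in\mathbb C^M$, all $0\le\varepsilon\le\|\mathbf y\|_2$, and all solutions $\dot{\mathbf x}$ of $(\mathrm P^\varepsilon_\infty)$.

## 4. Main Results

### 4.1. Bound on the Upper Democracy Constant

Our result needs only the lower frame bound and the UP (see Appendix A for the proof).

**Theorem 1 (Upper democracy bound).** *Let $\mathbf D\in\mathbb C^{M\times N}$ be a frame with lower bound $A$ that obeys the UP with parameters $\eta,\delta$, and let $k=\lfloor\delta N\rfloor\ge1$. If $A>\eta^2$, then*

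$$
K_{\mathrm u}\le\overline K_{\mathrm u}:=\frac{\eta}{A-\eta^2}\sqrt{\frac Nk}. \tag{2}
$$

Theorem 1 contains [1, Thm. 6]. Indeed, $A>\eta\sqrt B$ gives $\eta<A/\sqrt B\le\sqrt B$, and hence $A-\eta^2>A-\eta\sqrt B>0$. With $k=\delta N$ as in [1], we obtain

$$
K_{\mathrm u}\le\frac{\eta}{(A-\eta^2)\sqrt\delta}<\frac{\eta}{(A-\eta\sqrt B)\sqrt\delta},
$$

which implies (1). For Parseval frames, the constant improves by the factor $1+\eta$.

The older methods can also be modified to reach (2), using estimates (3) and (4) of Appendix A, although we have not seen this in print. The calculation in [7] then gives a lower bound on $\|\mathbf D^H\mathbf w\|_1$, and a separation or duality theorem is still required to produce a representation. The truncation scheme of [2], run with the pseudoinverse of $\mathbf D$, still requires a contraction estimate and an infinite series. In Appendix A, the representation is obtained from a single linear system.

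### 4.2. Sharpness and Rounding

*The hypothesis.* The frame $\mathbf D=[1,0,\dots,0]$ has $A=1$ and obeys the UP with $\eta=1$ for every $\delta$, while $K_{\mathrm u}=\sqrt N$. Hence no bound in terms of $A,\eta,\delta$ alone holds when $A=\eta^2$.

*The constant.* The Parseval frame $\mathbf D=N^{-1/2}[1,\dots,1]$ has $K_{\mathrm u}=1$, because $|\mathbf D\mathbf x|\le\sqrt N\|\mathbf x\|_\infty$ with equality for constant vectors. It obeys the UP with $\eta^2=k/N$, so $\overline K_{\mathrm u}=(1-k/N)^{-1}$. Letting $k/N\to0$ shows that (2) cannot be multiplied by an absolute constant below one.

*Non-integer $\delta N$.* In the last example, take $N=100$, $\delta=1/64$, and $\eta=1/10$, so that $k=1$. A literal reading of (1) would give $K_{\mathrm u}\le8/9$, which is false. Some allowance for rounding is therefore necessary. Theorem 1 nevertheless yields (1) exactly as written whenever $2k\eta\ge\sqrt A$. In that case $\delta N<k+1\le k(1+\eta/\sqrt A)^2$, and so

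$$
(A-\eta\sqrt B)\sqrt{\delta N}\le(A-\eta\sqrt A)\Big(1+\frac{\eta}{\sqrt A}\Big)\sqrt k=(A-\eta^2)\sqrt k .
$$

### 4.3. PAPR and Power Increase

The improvement carries over to the two consequences of (1) drawn in [1, Thms. 8 and 9].

**Corollary 2 (PAPR and power bounds).** *Assume the hypotheses of Theorem 1, let $B$ be an upper frame bound, and let $\varepsilon<\|\mathbf y\|_2$. Let $\hat{\mathbf x}$ be the feasible vector of least $\ell_2$-norm. Then the PAPR $N\|\dot{\mathbf x}\|_\infty^2/\|\dot{\mathbf x}\|_2^2$ and the power increase $\|\dot{\mathbf x}\|_2^2/\|\hat{\mathbf x}\|_2^2$ are both at most $\overline K_{\mathrm u}^2B$.*

*Proof.* Every feasible $\mathbf x$ satisfies $0<\|\mathbf y\|_2-\varepsilon\le\|\mathbf D\mathbf x\|_2\le\sqrt B\|\mathbf x\|_2$. Theorem 1 then gives $\|\dot{\mathbf x}\|_2^2\le N\|\dot{\mathbf x}\|_\infty^2\le\overline K_{\mathrm u}^2B\|\mathbf x\|_2^2$. Take $\mathbf x=\dot{\mathbf x}$ and $\mathbf x=\hat{\mathbf x}$. ∎

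## 5. Conclusions

The upper democracy bound is met by an ordinary least-squares representation, computed after the worst erasure of $k$ columns. This explains both factors in the bound: $A-\eta^2$ is a lower frame bound for the surviving columns, and $\eta/\sqrt k$ controls every frame coefficient outside the $k$ largest. The argument is an existence proof, and we make no claim that the worst erasure can be found efficiently.

## Appendix A. Proof of Theorem 1

We may assume $\mathbf y\ne\mathbf 0$. Let $|\Omega|=k$. A matrix and its conjugate transpose have the same spectral norm, so the UP gives

$$
\|\mathbf P_\Omega\mathbf D^H\mathbf w\|_2\le\eta\|\mathbf w\|_2\qquad\text{for all }\mathbf w\in\mathbb C^M. \tag{3}
$$

Hence the Hermitian matrix $\mathbf G_\Omega=\mathbf D\mathbf P_{\Omega^c}\mathbf D^H$ is positive definite:

$$
\mathbf w^H\mathbf G_\Omega\mathbf w=\|\mathbf D^H\mathbf w\|_2^2-\|\mathbf P_\Omega\mathbf D^H\mathbf w\|_2^2\ge(A-\eta^2)\|\mathbf w\|_2^2. \tag{4}
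$$

Choose a set $\Omega$ of cardinality $k$ and a vector $\mathbf z\in\mathbb C^M$ that jointly minimize

$$
f(\Omega,\mathbf z)=\|\mathbf P_{\Omega^c}\mathbf D^H\mathbf z\|_2^2-2\,\Re(\mathbf y^H\mathbf z).
$$

A minimizer exists: there are finitely many sets, and for each of them $f$ is a positive definite quadratic with unique minimizer $\mathbf G_\Omega^{-1}\mathbf y$. Put $\mathbf x=\mathbf P_{\Omega^c}\mathbf D^H\mathbf z$.

*Optimality of $\mathbf z$* gives $\mathbf D\mathbf x=\mathbf G_\Omega\mathbf z=\mathbf y$. By (4), it follows that $\|\mathbf z\|_2\le\|\mathbf y\|_2/(A-\eta^2)$.

*Optimality of $\Omega$* means that $\Omega$ indexes $k$ entries of $\mathbf D^H\mathbf z$ of largest magnitude, since otherwise an exchange of two indices would decrease $f$. Each of these $k$ entries therefore has magnitude at least $\|\mathbf x\|_\infty$. By (3),

$$
\sqrt k\,\|\mathbf x\|_\infty\le\|\mathbf P_\Omega\mathbf D^H\mathbf z\|_2\le\eta\|\mathbf z\|_2\le\frac{\eta}{A-\eta^2}\|\mathbf y\|_2 .
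$$

Finally, $(1-\varepsilon/\|\mathbf y\|_2)\,\mathbf x$ has a residual of norm $\varepsilon$, so it is feasible for $(\mathrm P^\varepsilon_\infty)$. Every solution thus satisfies

$$
\|\dot{\mathbf x}\|_\infty\le\frac{\eta}{(A-\eta^2)\sqrt k}\big(\|\mathbf y\|_2-\varepsilon\big),
$$

which is (2). ∎

*Remark.* For any fixed $\Omega$, the vector $\mathbf P_{\Omega^c}\mathbf D^H\mathbf G_\Omega^{-1}\mathbf y$ is the least-squares representation of $\mathbf y$ by the columns outside $\Omega$. Its energy is $\mathbf y^H\mathbf G_\Omega^{-1}\mathbf y=-\min_{\mathbf z}f(\Omega,\mathbf z)$. The set chosen in the proof is therefore an erasure that maximizes this energy.
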